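# The Query Complexity of Policy-Gradient Training in User-Oriented Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

User-oriented robust reinforcement learning (You et al., 2023) maximizes a rank-weighted average of a policy's returns over a $d$-dimensional family of environments. Its guarantees bound the cost of one training iteration and leave policy optimization to an oracle. In this paper, we bound the cost of the whole run. We assume that returns are Lipschitz in the environment and smooth in a policy parameter, which ranges over a compact convex set of arbitrary dimension. If the objective is gradient dominated with a fixed constant, then for robustness degree $k\in[1,\infty]$ an $\epsilon$-optimal policy costs $\Theta(\min\{k\epsilon^{-3},\epsilon^{-(2d+1)}\})$ exact evaluations of a return and its policy gradient. For $k=0$, $O(\epsilon^{-2})$ evaluations suffice. For the max-min user in the same setting, a learner confined to $O(\epsilon^{-d})$ environments, as in the original algorithm, needs exponentially many evaluations. With bounded unbiased feedback from freely chosen environments, that user needs $\Omega(\epsilon^{-(2d+4)})$ trajectories, which is tight up to a logarithm. The lower bounds hold for all randomized adaptive algorithms, even when the environment distribution is known.

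## 1 Introduction

A policy trained by reinforcement learning (RL) is often deployed in an environment that differs from the training one. You et al. [1] let the user decide how much to care about unfavorable environments. Their *User-Oriented Robustness (UOR)* metric ranks the environments by the policy's return and weights the ranks by a preference function. A robustness degree $k$ moves this metric from the average case ($k=0$) to the worst case ($k=\infty$).

They give two training algorithms. In every iteration, DB-UOR-RL evaluates the policy on a grid of $O(\epsilon^{-d})$ environments, and DF-UOR-RL collects $O(\epsilon^{-(2d+4)})$ trajectories. Both guarantees assume that a policy-gradient subroutine, Policy_Update, nearly maximizes the approximated metric.

The total cost of training is thus left open. Consecutive policies are close, so one might hope to reuse rankings, locate hard environments adaptively, or apply variance reduction. We show that, with exact evaluations, none of these improves on a fresh sweep in the worst case. Gaining $\epsilon$ can take $1/\epsilon$ steps that each gain $\epsilon^2$, and every step can require a new ranking at resolution $\epsilon^2$.

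Our results concern Lipschitz, smooth returns and compact convex policy sets of unrestricted dimension. The first three also assume gradient domination with a fixed constant.

- We prove that the optimal number of exact evaluations is $\Theta(\min\{k\epsilon^{-3},\epsilon^{-(2d+1)}\})$, uniformly in $k\in[1,\infty]$. Every fixed bounded nonconstant preference costs $\Theta(\epsilon^{-3})$, while the constant preference costs $O(\epsilon^{-2})$.
- We prove that the max-min user needs $\Omega(\epsilon^{-2d})$ distinct environments, or else exponentially many evaluations. The grid size of DB-UOR-RL must therefore be squared.
- We prove that, with a simulator giving bounded unbiased estimates of returns and gradients, the max-min user needs $\epsilon^{-(2d+4)}$ trajectories in total, up to a logarithm.
- Without gradient domination, we prove that a $\zeta$-stationary policy costs $\Theta(\min\{k\zeta^{-4},\zeta^{-(2d+2)}\})$ exact evaluations for $k\in[1,\infty]$.

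## 2 Problem Statement

### 2.1 Preliminary

A parameterized MDP (PMDP) has an environment parameter $p\in\mathcal P=[0,1]^d$ with distribution $\mathbb D$. Policies $\pi_\theta$ are indexed by a compact convex body $\mathcal C$ in a Euclidean space. We write $J(\theta,p)$ for the expected return and $\nabla J$ for its gradient in $\theta$.

A *preference* is a non-increasing function $W\ge0$ on $[0,1]$ with integral one. Let $G(t)=\int_0^tW$. For a bounded random variable $Z$ with quantile function $Z^\uparrow$, define

$$\rho(Z)=\int_0^1Z^\uparrow(t)W(t)\,dt,\qquad \mathcal E(\theta)=\rho(J(\theta,\cdot)),\qquad \mathcal E^*=\max_{\mathcal C}\mathcal E .$$

This is the UOR metric in the quantile form used in the proofs of [1]. Degree $k$ means $W_k(t)=(k+1)(1-t)^k$. We also allow $k=\infty$, for which $\rho=\operatorname{ess\,inf}$, $G=1$ on $(0,1]$, and $W(0)=\infty$.

We use the standard properties of spectral risk measures [2]. The functional $\rho$ is monotone and concave, and $\rho(aZ+b)=a\rho(Z)+b$ for $a\ge0$. In particular, it is 1-Lipschitz in the supremum norm. For bounded $W$ and every $U$ uniform on $[0,1]$, the rearrangement inequality gives

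$$\rho(Z)\le\mathbb E[W(U)Z],\quad\text{with equality if }Z=Z^\uparrow(U).\tag{1}$$

### 2.2 Training Complexity

#### Definition

**Assumption 1.** $J$ takes values in $[0,1]$ and is 1-Lipschitz in $p$.

**Assumption 2.** On $\mathcal C$, $\|\nabla J\|\le1$ and $\nabla J$ is 1-Lipschitz in $\theta$.

**Assumption 3.** For a given $\kappa\ge1$ and all $\theta\in\mathcal C$,

$$\mathcal E^*-\mathcal E(\theta)\le\kappa\operatorname{slope}\mathcal E(\theta),\qquad \operatorname{slope}\mathcal E(\theta)=\limsup_{\mathcal C\ni\theta'\to\theta}\frac{(\mathcal E(\theta')-\mathcal E(\theta))_+}{\|\theta'-\theta\|}.$$

Assumption 1 normalizes the Lipschitz property on which the analysis in [1] rests. Assumptions 2 and 3 are the usual smoothness and gradient domination conditions for global convergence of policy gradient [3, 4]. They replace the assumption on Policy_Update.

The learner knows $\mathcal C,\mathbb D,W,\kappa$ and adaptively chooses queries $(\theta,p)\in\mathcal C\times\mathcal P$. We consider two kinds of feedback.

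- An *evaluation* returns $J(\theta,p)$ and $\nabla J(\theta,p)$ exactly.
- A *trajectory* returns fresh unbiased estimates of both, lying in $[0,1]$ and in the unit ball respectively.

A randomized learner *succeeds* if its output satisfies $\mathcal E(\theta)\ge\mathcal E^*-\epsilon$ with probability at least $2/3$. Let $N_{\rm ev}$ and $N_{\rm tr}$ be the least budgets of evaluations and trajectories that allow success on all instances satisfying Assumptions 1–3, in every dimension of $\mathcal C$.

#### Properties

For an integer $n_0\ge1$ and $\beta\in(0,1/2]$, call a preference *$(n_0,\beta)$-averse* if

$$G\Big(\frac{1-\beta}{2n_0}\Big)\ge\frac12+\beta .$$

A preference that is not almost everywhere constant has $G(1/2)>1/2$, so it is $(1,\beta)$-averse for some $\beta$. For $k\ge1$, $W_k$ is $(\lfloor(k+1)/2\rfloor,1/20)$-averse, since $G(t)\ge1-e^{-(k+1)t}$. The max-min preference is $(n_0,1/20)$-averse for every $n_0$.

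Our bounds are expressed through the *sweep size*

$$S(a)=\min\{a(\kappa/\epsilon)^2,\ (\kappa/\epsilon)^{2d}\}.$$

## 3 Lower Bounds for UOR Training

### 3.1 Instance Design

Fix an $(n_0,\beta)$-averse preference and integers $m,T\ge2$. The instance has $T$ stages. Each is opened by an $m$-bit key that is stored in the ranking of the environments.

**Cells.** Let $s$ be the largest integer in $[1,m]$ with $s^{d-1}\le n_0$, and put $n=s^{d-1}$. Then $n\ge2^{1-d}\min\{n_0,m^{d-1}\}$. Cut the first coordinate of $\mathcal P$ into $2m$ equal parts and every other coordinate into $s$ equal parts. Label the resulting cells by $(j,v)\in[m]\times[2n]$, and call $j$ the cell's *group*. Let $\mathbb D$ be uniform, and set

$$\phi_{jv}(p)=\min\{1,\ (4dm/\beta)\operatorname{dist}(p,\mathbb R^d\setminus\text{cell}(j,v))\}.$$

These bumps are translates of one another. Each equals one on at least a fraction $1-\beta$ of its cell.

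**Secrets.** The secret of stage $i\in[T]$ consists of a vector $w_i\in\{\pm1\}^m$ and one *marked* cell $(j,v_{ij})$ in each group. Its *key* $\sigma_i$ has entries $\sigma_{ij}=(-1)^{v_{ij}}$.

**Policy coordinates.** Let $x=(u,z_1,\dots,z_T)$ range over $X=([-1,1]^m)^{T+1}$. Give each block the inner product $\langle u,u'\rangle_m=\frac1m\sum_ju_ju'_j$, and write $|x|$ for the resulting norm. Put

$$a_i=\langle\sigma_i,u\rangle_m,\qquad y_i=\langle w_i,z_i\rangle_m .$$

**Returns.** Fix a smooth non-decreasing function $\chi$ that is zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$. Let $L\ge4$ bound $|\chi'|$ and $|\chi''|$. Set $A=6L+2$ and $\nu=\beta/L$, and define

$$\Phi(y)=\int_{-\infty}^y\chi(t+\tfrac14)\,dt,\qquad P_i=(1-\chi(y_i))\prod_{l<i}\chi(y_l),$$

$$\psi(u,p)=\sum_{j,v}(-1)^vu_j\phi_{jv}(p),\qquad b_i(p)=\sum_j\phi_{jv_{ij}}(p).$$

The unscaled return is

$$f(x,p)=A\sum_{i=1}^T\Phi(y_i)+\psi(u,p)+\sum_{i=1}^TP_ih_i,\qquad h_i=\nu\chi(a_i)y_i-2b_i(p).\tag{2}$$

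The weights $P_i$ select the first unfinished stage, whose marked cells drop to the bottom of the ranking. A robust user then prefers to move $u$ toward $\sigma_i$. Once $u$ is close to $\sigma_i$, the term $\chi(a_i)y_i$ reveals $w_i$, and the stage can be finished. The large gradient of $\psi$ is the same in all stages, and only its weighting changes. This is why every single return stays smooth.

Finally, for a scale $\lambda\asymp\epsilon/\kappa$ and a large constant $K$, set

$$\theta=\lambda x/\sqrt m,\qquad J(\theta,p)=\tfrac12+\lambda^2f(x,p)/K.\tag{3}$$

This is a one-step PMDP in which $\pi_\theta$ plays the action $\theta$ and receives a Bernoulli reward with mean $J(\theta,p)$. It meets the Lipschitz assumptions of [1] on transitions, rewards and policies. A trajectory reveals the reward together with the exact gradient.

### 3.2 Instance Analysis

**Theorem 1.** *Let the preference be $(n_0,\beta)$-averse. There is $c=c(d,\beta)>0$ such that, for all $\kappa\ge1$ and $0<\epsilon\le c$, the parameters above can be chosen so that every choice of secrets satisfies Assumptions 1–3. A learner that succeeds on all these instances needs*

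*(a) at least $c\,\kappa^2\epsilon^{-1}S(n_0)$ evaluations;*

*(b) at least $\exp(c\kappa^2/\epsilon^2)$ evaluations, if it never uses more than $c\,S(n_0)$ distinct environments;*

*(c) at least $c\,(\kappa/\epsilon)^4S(n_0)$ trajectories, if its feedback consists of trajectories.*

All proofs are in the appendix.

Part (b) applies directly to DB-UOR-RL. For the max-min user and blocks of diameter $\Theta(\epsilon)$, every Policy_Update that works from evaluations on the grid needs $\exp(\Omega(\epsilon^{-2}))$ of them. This happens although the true metric is gradient dominated. It does not contradict [1]: a maximizer of the discretized metric is a good policy, but it cannot be found efficiently from the grid.

## 4 Matching Solutions

### 4.1 Algorithm Design

Call a continuous concave function $M$ a *$\delta$-model at $\theta$* if

$$|M(\theta')-\mathcal E(\theta')|\le\delta+\|\theta'-\theta\|^2\quad\text{for all }\theta'\in\mathcal C .$$

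Define $\operatorname{Update}(M,\theta)=\arg\max_{\theta'\in\mathcal C}\{M(\theta')-8\|\theta'-\theta\|^2\}$.

> **Algorithm 1.** Start at any $\theta\in\mathcal C$.
>
> 1. Run phases $\eta=1/2,1/4,\dots$, ending with the first $\eta\le\epsilon/10$.
> 2. In phase $\eta$, set $\delta=(\eta/(50\kappa))^2$ and take $T_\eta=\lceil\eta/(4\delta)\rceil$ steps. Each step builds a function $\hat M$ and sets $\theta\leftarrow\operatorname{Update}(\hat M,\theta)$.
> 3. Output the starting point of a uniformly random step of the last phase.

We build $\hat M$ by sorting and weighting, as in [1], but we apply these operations to linearized returns.

**Grid version.** Divide $\mathcal P$ into $O(\delta^{-d})$ blocks of diameter at most $\delta/4$. Let $\bar p$ be a fixed representative of the block containing $p$. From the returns $\tilde J(\bar p)$ and gradients $\tilde g(\bar p)$ obtained at $\theta$, form

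$$\hat M(\theta')=\rho\big(p\mapsto\tilde J(\bar p)+\langle\tilde g(\bar p),\theta'-\theta\rangle\big).\tag{4}$$

**Sampling version.** Draw $N=\lceil W(0)/\delta\rceil$ independent copies of

$$Z(\theta')=J(\theta,p)+\langle\nabla J(\theta,p),\theta'-\theta\rangle+\delta\xi,\tag{5}$$

where $p\sim\mathbb D$ and an independent uniform $\xi\in[0,1]$ breaks ties. Let $\hat M(\theta')$ be $\rho$ of their empirical distribution.

### 4.2 Algorithm Analysis

**Theorem 2.** *Under Assumptions 1–3, for every preference and $0<\epsilon\le1$, with constants depending only on $d$,*

$$N_{\rm ev}=O\big(\kappa^2\epsilon^{-1}S(W(0))\big),\qquad N_{\rm tr}=O\big(\kappa^2(\kappa/\epsilon)^{2d+4}\log(2\kappa/\epsilon)\big).$$

*The grid version uses $O((\kappa/\epsilon)^{2d})$ distinct environments. For $W\equiv1$, $N_{\rm ev}=O(\kappa^4\epsilon^{-2})$.*

Combining Theorems 1 and 2 with the properties in Section 2.2 gives the following.

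**Corollary 1.** *Under Assumptions 1–3, for $k\in[1,\infty]$ and sufficiently small $\epsilon$,*

$$N_{\rm ev}=\Theta\Big(\frac{\kappa^2}{\epsilon}\min\Big\{k\Big(\frac\kappa\epsilon\Big)^2,\Big(\frac\kappa\epsilon\Big)^{2d}\Big\}\Big),$$

*with constants depending only on $d$. For fixed $\kappa$, every fixed bounded preference that is not almost everywhere constant has $N_{\rm ev}=\Theta(\epsilon^{-3})$. For fixed $\kappa$ and $k\ge\epsilon^{2-2d}$,*

$$\Omega(\epsilon^{-(2d+4)})\le N_{\rm tr}\le O(\epsilon^{-(2d+4)}\log(1/\epsilon)).$$

The exponent $2d+4$ is also that of DF-UOR-RL, but its meaning differs. In [1] it bounds one iteration with passively observed environments. Here it is the optimal exponent of the entire run with a simulator. Our lower bound also covers passive learners whose environment sequence is generated independently of the instance, since an active learner can simulate that sequence.

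Gradient domination can be dropped if we ask only for stationarity. Let $\hat\theta$ maximize $\mathcal E(\cdot)-8\|\cdot-\theta\|^2$ over $\mathcal C$, and put $r(\theta)=\|\hat\theta-\theta\|$. Call $\theta$ *$\zeta$-stationary* if $r(\theta)\le\zeta$. This is the usual Moreau envelope criterion [13].

**Corollary 2.** *Under Assumptions 1 and 2, for $k\in[1,\infty]$ and sufficiently small $\zeta$, finding a $\zeta$-stationary policy with probability $2/3$ takes $\Theta(\min\{k\zeta^{-4},\zeta^{-(2d+2)}\})$ evaluations, with constants depending only on $d$.*

## 5 Related Work

Lower bounds built from chains of hidden directions are standard in nonconvex optimization [5, 6], and we use that device. For mean-square smooth stochastic objectives, the optimal costs are $\zeta^{-3}$ for stationarity [6] and $\epsilon^{-2}$ under local gradient domination [7]. Paczolay et al. [8] transfer the bounds of [6] to black-box policy optimization. Our results show that a bounded nonconstant preference costs a further power of the accuracy, although each return is smooth. Kitamura et al. [4] study when robust MDPs satisfy conditions like Assumption 3, which is not automatic.

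For convex losses, Levy et al. [10] prove tight bounds for CVaR, and Carmon et al. [9] prove nearly tight bounds for the maximum of $N$ losses. The idea of hiding the informative loss among many others comes from [9].

The closest nonconvex results are [11, 12]. Li and Pan [11] prove an $\Omega(\zeta^{-4})$ bound for general nonsmooth weakly convex functions, queried directly. Our learner instead sees the smooth pieces. Wu et al. [12] obtain matching bounds for finite-sum nonconvex–concave problems, also using gated stages that each cost a pass over the components. Neither setting has a prescribed rank weighting or a Lipschitz environment parameter, which are the sources of our dependence on $k$ and $d$.

Our upper bounds adapt known tools: model-based proximal steps [13], their minibatch versions [14], recursive gradient estimates [15], and tracking a quantity by integrating its derivative along the steps [16].

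## 6 Conclusion

For smooth, Lipschitz returns and a gradient dominated UOR metric, we determined the evaluation complexity of training for all $k\in[1,\infty]$. For fixed $\kappa$ and $k\ge\epsilon^{2-2d}$, we determined the trajectory complexity up to a logarithm.

Two questions remain open. For $1\le k<\epsilon^{2-2d}$, we prove only the trajectory lower bound $\Omega(k\epsilon^{-6})$, without a matching algorithm. Also, our instances constrain the policy to a small cube of dimension $O(\kappa^4\epsilon^{-3})$. Unconstrained or specially structured policy classes may be cheaper.

## A Proofs of Theorems and Corollary

### A.1 Theorem 1

We first verify smoothness and gradient domination, and then bound what queries reveal. Derivatives and slopes in $x$ refer to the norm $|\cdot|$.

#### Smoothness

**Lemma 1.** *On $X$, the gradient of $\sum_iP_ih_i$ and the operator norm of its Hessian are bounded by an absolute constant $C_0$.*

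*Proof.* First consider $H(y)=\sum_i\alpha_iP_i$ with constants $|\alpha_i|\le1$. Toss independent coins with success probabilities $\chi_l=\chi(y_l)$. Then $H$ is the mean of $\alpha$ at the first failure, counted as zero if there is none. A coin matters only if all earlier coins succeed. Hence, for $i<j$,

$$|\partial_iH|\le2\chi'(y_i)\prod_{l<i}\chi_l,\qquad |\partial_{ii}H|\le2L,\qquad |\partial_{ij}H|\le2\chi'(y_i)\chi'(y_j)\prod_{l<j,\ l\ne i}\chi_l.\tag{6}$$

Since $1-\chi\ge0$ and $|\chi''|\le L$, we have $(\chi')^2\le2L(1-\chi)$. Therefore $\sum_i(\partial_iH)^2\le8L\sum_iP_i\le8L$, and

$$\sum_{i<j}(\partial_{ij}H)^2\le16L^2\sum_{i<j}\Pr(\text{the first two failures are }i,j)\le16L^2 .$$

The linear map $x\mapsto y$ has norm one, so $H$ has bounded gradient and Hessian in $x$.

The functions $h_i$ are bounded by 3 and have uniformly bounded gradients and Hessians. Along a unit direction, the first two derivatives of $\sum_iP_ih_i$ are

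$$\sum_i(P_i'h_i+P_ih_i')\quad\text{and}\quad\sum_i(P_i''h_i+2P_i'h_i'+P_ih_i'').$$

The sums involving $P_i'$ or $P_i''$ are bounded by the constant-coefficient case. The others are bounded because $\sum_iP_i\le1$. ∎

#### Gradient domination

Let $R_i(u)=\rho(\psi(u,\cdot)-2b_i)$, which is concave in $u$.

**Lemma 2.** *For all $u\in[-1,1]^m$, $R_i(\sigma_i)-R_i(u)\ge2\beta(1-a_i)$.*

*Proof.* Put $t_j=\sigma_{ij}u_j$. In group $j$, the marked bump has coefficient $t_j-2$. Of the other bumps, $n-1$ have coefficient $t_j$ and $n$ have coefficient $-t_j$. So $R_i$ is a symmetric concave function of $(t_j)$. Averaging over permutations gives $R_i(u)\le R_i(a_i\sigma_i)$.

For $a\in[-1,1]$, let $Z_a=\psi(a\sigma_i,\cdot)-2b_i$. Its minimum $a-2$ is attained wherever a marked bump equals one, which is a set of measure at least $\mu=(1-\beta)/(2n)$. On passing from $Z_a$ to $Z_1$, the quantiles below level $\mu$ thus rise by $1-a$. The others fall by at most $\|Z_1-Z_a\|_\infty\le1-a$. Hence

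$$\rho(Z_1)-\rho(Z_a)\ge(2G(\mu)-1)(1-a)\ge2\beta(1-a).\qquad∎$$

Let $F(x)=\rho(f(x,\cdot))$, $F^*=\max_XF$ and $C_1=4(A+8)/\nu$.

**Lemma 3.** *For all $x\in X$, $F^*-F(x)\le C_1T\operatorname{slope}F(x)$. If $y_i\le1/4$ for all $i>T/2$, then $F^*-F(x)\ge T$.*

*Proof.* We have $|F-A\sum_i\Phi(y_i)|\le4$ and $1/2\le\Phi(1)\le1$. So the gap $F^*-F(x)$ is always at most $(A+8)T$. In the situation of the second claim it is at least $AT/4-8\ge T$.

For the first claim, we move one block a small fraction $t$ of the way to a vertex. This displaces $x$ by at most $2t$.

*Case 1: some $y_i\in[1/2,3/4)$.* By (6), $\partial f/\partial y_i\ge A-6L=2$ for every $p$. Moving $z_i$ toward $w_i$ raises $y_i$ by at least $t/4$. So the slope is at least $1/4$.

*Case 2: Case 1 fails and some $y_i<1/2$.* For the first such $i$ we have $P_i=1$, so

$$F=A\sum_l\Phi(y_l)+\nu\chi(a_i)y_i+R_i(u).$$

If $a_i<3/4$, move $u$ toward $\sigma_i$. By concavity and Lemma 2, $R_i$ gains at least $2\beta t(1-a_i)$. The middle term loses at most $\nu Lt(1-a_i)=\beta t(1-a_i)$. So the slope is at least $\beta/8$.

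If $a_i\ge3/4$, move $z_i$ toward $w_i$. The weights $P_l$ do not change and $F$ gains at least $\nu t/2$. So the slope is at least $\nu/4$.

In Cases 1 and 2 the slope is thus at least $\nu/4$, which proves the claim there.

*Case 3: all $y_i\ge3/4$.* This region is convex. On it all $P_i$ vanish and $\Phi$ is affine, so $F$ is concave. A global maximizer has slope zero and therefore lies in the region. Hence $F^*-F(x)\le2\sqrt{T+1}\operatorname{slope}F(x)$. ∎

#### Choice of parameters

For a sufficiently large $K=K(d,\beta)\ge100$, set

$$\lambda=4C_1K\epsilon/\kappa,\qquad m=\lfloor\lambda^{-2}\rfloor,\qquad T=\lfloor\kappa/(C_1\lambda)\rfloor,\qquad q=\lfloor nm/16\rfloor .$$

For small $\epsilon$, both $m$ and $T$ are large, and $\lambda^2T\le4K\epsilon\le1$ gives $T\le m$. Moreover, $T\asymp\kappa^2/\epsilon$ and $q\asymp S(n_0)$.

By (2), (3) and Lemma 1,

$$|J-\tfrac12|\le\frac{A+4}{K},\qquad \|\nabla J\|\le\frac{\lambda(A\sqrt T+\sqrt m+C_0)}{K},\qquad \|\nabla^2J\|\le\frac{AL+C_0}{K}.$$

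Every bump in $f$ has a coefficient of size at most 3, so $J$ is $12d/(\beta K)$-Lipschitz in $p$. For large $K$, Assumptions 1 and 2 hold and $J\in[1/4,3/4]$.

The scaling (3) multiplies gaps by $\lambda^2/K$ and slopes by $\lambda/K$. Since $C_1T\lambda\le\kappa$, Lemma 3 gives Assumption 3.

Say that $x$ *touches* stage $i$ if $a_i\ge1/2$ or $y_i\ge1/4$. Since $\lambda^2T/K\ge2\epsilon$, Lemma 3 shows that every $\epsilon$-optimal point touches a stage $i>T/2$.

#### Information in the queries

Draw all vectors $w_i$ and marks $v_{ij}$ independently and uniformly. A *probe* for stage $i$ asks whether a given cell is marked in that stage.

**Lemma 4.** *Suppose a procedure knows only the secrets of the stages before $i$, makes at most $q$ adaptive probes for stage $i$, and lists at most $Q$ points of $X$. Then some listed point touches a stage $l\ge i$ with probability at most $2QTe^{-m/32}$.*

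*Proof.* Condition on the earlier secrets and the procedure's randomness, and fix a position in the list. The point there is independent of $w_l$ for $l\ge i$ and of $\sigma_l$ for $l>i$. Hoeffding's inequality bounds each corresponding touching probability by $e^{-m/32}$.

It remains to treat $a_i$. We may assume that exactly $q$ distinct cells are probed. For $B\subseteq[q]$, answering "marked" exactly at the probes in $B$ determines $|B|$ cells and a listed vector $u^B$. Those cells are all marked with probability at most $(2n)^{-|B|}$. Conditional only on that event, the other $m-|B|$ bits of $\sigma_i$ are independent and uniform. Applying Markov's inequality to $\exp(\frac12\sum_j\sigma_{ij}u_j^B)$ bounds the conditional probability of $\langle\sigma_i,u^B\rangle_m\ge1/2$ by $e^{-m/4+|B|/2+m/8}$. Summing over $B$,

$$\Pr(a_i\ge\tfrac12)\le e^{-m/8}\Big(1+\frac{\sqrt e}{2n}\Big)^q\le e^{-m/16}.$$

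A union bound finishes the proof. ∎

If $x$ touches no stage $l\ge i$, then near $x$ the function $f$ equals

$$f_i=A\sum_{l<i}\Phi(y_l)+\psi+\sum_{l<i}P_lh_l-2b_i\prod_{l<i}\chi(y_l).$$

The value and gradient of $f_i$ at $(x,p)$ can be computed from the earlier secrets and a probe of the cell of $p$. If $i>1$ and $x$ does not touch stage $i-1$, no probe is needed.

**Proof of (a) and (b).** Count the output as a final query, and let $Q$ bound the number of queries. Let $\tau_i$ be the index of the first query touching a stage $l\ge i$, with $\tau_i=\infty$ if there is none. Put $\tau_0=1$. Call stage $i$ *cheap* if $\tau_i<\infty$ and the queries with indices in $[\tau_{i-1},\tau_i)$ use at most $q$ cells.

Simulate the learner with answers from $f_i$. Probe a new cell only when $i=1$ or the query touches stage $i-1$, and stop if a $(q+1)$st probe is required. List all queries issued. If stage $i$ is cheap, the simulation agrees with the true run until query $\tau_i$ has been issued. By Lemma 4, stage $i$ is therefore cheap with probability at most $2QTe^{-m/32}$.

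Suppose $Q\le e^{m/40}$. Then some stage is cheap with probability at most $2m^2e^{-m/160}\le1/6$. So with probability at least $1/2$, the output is $\epsilon$-optimal and no stage is cheap. On this event, more than $T/2$ disjoint time intervals each use more than $q$ cells. The learner thus uses more than $q$ environments, which proves (b), and makes more than $qT/2$ evaluations.

If instead $Q>e^{m/40}$, then $Q>m^{d+1}\ge qT$. This proves (a). ∎

**Proof of (c).** Suppose that $Q\le qm^2$. Let $E$ be the event that some query, possibly the output, touches a stage.

Let $\mathbb P$ be the joint law of the secrets and the run when feedback is generated from $f_1=\psi-2b_1$. This feedback agrees with the true one before the first touching query, so $\mathbb P(E)\ge2/3$.

Define $\mathbb P'$ in the same way, except that the first $m^2$ visits to each cell use $\psi$ in place of $f_1$. Simulating $\mathbb P'$ requires probing only the cells visited more than $m^2$ times, and there are at most $q$ of them. Lemma 4 gives $\mathbb P'(E)\le2QTe^{-m/32}\le e^{-m/40}$.

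The gradients are the same under both laws. The rewards differ only on the first $m^2$ visits to each of the $m$ cells marked in stage 1. There the Bernoulli means lie in $[1/4,3/4]$ and differ by at most $2\lambda^2/K$. By the chain rule,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le m^3\cdot6(2\lambda^2/K)^2\le m/400 .$$

Data processing gives $\mathbb P(E)\log(1/\mathbb P'(E))\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2$. Hence $\mathbb P(E)\le1/10+40/m<2/3$, a contradiction. So $Q>qm^2\asymp(\kappa/\epsilon)^4S(n_0)$. ∎

### A.2 Theorem 2

#### Progress of one phase

By Assumption 2 and the properties of $\rho$, $\mathcal E$ is 1-Lipschitz and $\mathcal E-\frac12\|\cdot\|^2$ is concave. With $\hat\theta$ and $r=r(\theta)$ as in Section 4.2, put

$$V(\theta)=\mathcal E^*-\mathcal E(\hat\theta)+8r^2\in[0,1].$$

Optimality of $\hat\theta$ gives $\operatorname{slope}\mathcal E(\hat\theta)\le16r$. Under Assumption 3 it follows that

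$$V(\theta)\le\mathcal E^*-\mathcal E(\theta)\le16\kappa r+r\le17\kappa r.\tag{7}$$

Call a step $\theta\to\theta^+$ *accurate* if $\mathbb E\|\theta^+-\theta^\circ\|^2\le\delta/16$, where $\theta^\circ=\operatorname{Update}(M,\theta)$ for some $\delta$-model $M$ at $\theta$.

**Lemma 5.** *If all steps of Algorithm 1 are accurate, its output has expected gap at most $\epsilon/10$. If all steps up to some time are accurate, those among them in the current phase satisfy $\sum_t\mathbb E\|\theta_{t+1}-\theta_t\|^2\le4\eta$.*

*Proof.* Let $e=\|\theta^\circ-\hat\theta\|$. Adding the strong concavity inequalities at the two maximizers gives

$$\tfrac{31}{2}e^2\le(\mathcal E-M)(\hat\theta)+(M-\mathcal E)(\theta^\circ)\le2\delta+3r^2+2e^2 .$$

Hence $e^2\le r^2/4+\delta/6$. Using $\hat\theta$ as a candidate in the definition of $V(\theta^+)$ gives $V(\theta^+)\le V(\theta)-8r^2+8\|\theta^+-\hat\theta\|^2$. With $V_t=\mathbb EV(\theta_t)$ and $r_t=r(\theta_t)$, we obtain

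$$V_{t+1}\le V_t-4\,\mathbb Er_t^2+4\delta.\tag{8}$$

If $V_t\ge\eta/2$, then (7) gives $\mathbb Er_t^2\ge(\eta/(34\kappa))^2\ge2\delta$. So in all cases $V_{t+1}\le\max\{V_t-4\delta,\eta\}$. By induction, each phase starts with $V_0\le2\eta$ and ends with $V_{T_\eta}\le\eta$.

Summing (8) over any initial part of a phase yields $\sum_t\mathbb Er_t^2\le\eta/2+\delta T_\eta\le3\delta T_\eta$. By (7), the output has expected gap at most $17\kappa\sqrt{3\delta}\le\eta\le\epsilon/10$.

Finally, $\|\theta^+-\theta\|^2\le3(r^2+e^2+\|\theta^+-\theta^\circ\|^2)$ has mean at most $4\mathbb Er^2+\delta$. These means sum to at most $13\delta T_\eta\le4\eta$. ∎

Markov's inequality turns the expected gap into success probability at least $0.9$. In each version below, the cost per phase grows geometrically, so the last phase dominates. In that phase $\delta\asymp(\epsilon/\kappa)^2$ and $T_\eta\asymp\kappa^2/\epsilon$.

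#### Grid version

Suppose that at every representative,

$$|\tilde J(\bar p)-J(\theta,\bar p)|\le\delta/4,\qquad\|\tilde g(\bar p)-\nabla J(\theta,\bar p)\|\le\sqrt\delta.\tag{9}$$

With $\Delta=\theta'-\theta$, the function inside (4) differs from $J(\theta',p)$ by at most

$$\delta/2+\sqrt\delta\|\Delta\|+\|\Delta\|^2/2\le\delta+\|\Delta\|^2 .$$

So $\hat M$ is a $\delta$-model. With exact evaluations, an accurate step therefore costs $O(\delta^{-d})$, and one grid serves a whole phase.

#### Sampling version

We first record a stability bound. Suppose $M$ has gradient $g$ at $\theta^\circ=\operatorname{Update}(M,\theta)$, and a concave $\hat M$ has supergradient $\hat g$ there. Put $\Delta=\operatorname{Update}(\hat M,\theta)-\theta^\circ$. Optimality and strong concavity give

$$\langle g-16(\theta^\circ-\theta),\Delta\rangle\le0,\qquad16\|\Delta\|^2\le\langle\hat g-16(\theta^\circ-\theta),\Delta\rangle .$$

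Therefore

$$\|\Delta\|\le\|\hat g-g\|/16.\tag{10}$$

Now let $W(0)<\infty$, condition on $\theta$, and take $M(\theta')=\rho(Z(\theta'))$ with $Z$ as in (5). This is a $\delta$-model.

Let $U(\theta')$ be the distribution function of $Z(\theta')$ evaluated at $Z(\theta')$. Because of $\xi$, it is uniformly distributed and continuous in $\theta'$. By (1), $\mathbb E[W(U(\theta'))\nabla J(\theta,p)]$ is a supergradient of $M$. It is continuous in $\theta'$ by bounded convergence, so it is the gradient. Let $g$ be its value at $\theta^\circ$.

The values $U_i$ of $U(\theta^\circ)$ in the sample are independent and uniform. Sort the sample by them, and put $\omega_i=G(i/N)-G((i-1)/N)$. Then $\hat g=\sum_i\omega_i\nabla J(\theta,p_{(i)})$ is a supergradient of $\hat M$ at $\theta^\circ$, and

$$\|\hat g-g\|\le\Big\|\frac1N\sum_iW(U_i)\nabla J(\theta,p_i)-g\Big\|+\int_0^1\big|W(t)-W(U_{(\lceil Nt\rceil)})\big|\,dt .$$

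The first term has $L^2$ norm at most $\sqrt{W(0)/N}$, since $\int W^2\le W(0)$.

In the second term, both functions of $t$ are non-increasing. The term thus equals $\int_0^{W(0)}|\mu_a-\hat\mu_a|\,da$, where $\mu_a=\Pr(W(U_1)>a)$ and $\hat\mu_a$ is the corresponding empirical frequency. Since $\int\mu_a\,da=1$, its $L^2$ norm is at most

$$\int_0^{W(0)}\sqrt{\mu_a/N}\,da\le\sqrt{W(0)/N}.$$

So $\mathbb E\|\hat g-g\|^2\le4\delta$, and the step is accurate by (10). It costs $O(W(0)/\delta)$ evaluations. Taking the cheaper of the two versions proves the bound on $N_{\rm ev}$.

#### Constant preference

Here $\mathcal E$ is smooth, and its linearization at $\theta_t$ is a $\delta$-model. We update with the linear model given by an estimate of $\nabla\mathcal E(\theta_t)$.

At the start of a phase, average $\lceil1/\delta\rceil$ sampled gradients. After each step, add the mean of $\nabla J(\theta_{t+1},p)-\nabla J(\theta_t,p)$ over $B=\lceil\eta/\delta\rceil$ fresh environments. The errors are martingale differences. By induction and Lemma 5, the mean squared error is at most $\delta+4\eta/B\le5\delta$, so the next step is accurate by (10). A phase costs $O(T_\eta B)=O(\kappa^4/\eta^2)$ evaluations.

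#### Trajectories

Use the grid version, and let $\Lambda$ be a large multiple of $\log(2\kappa/\epsilon)$. Maintain the estimates at each representative $\bar p$ as follows.

1. At the start of a phase, let $\tilde J$ be the mean of $\lceil\Lambda/\delta^2\rceil$ observed returns.
2. At each iterate, let $\tilde g$ be the mean of $\lceil\Lambda/\delta\rceil$ observed gradients.
3. After a step $\Delta_t=\theta_{t+1}-\theta_t$, run $B=\lceil\Lambda\eta/\delta^2\rceil$ trajectories at independent uniform points of the segment $[\theta_t,\theta_{t+1}]$. Add to $\tilde J$ the mean inner product of their observed gradients with $\Delta_t$.

By the inequalities of Hoeffding and McDiarmid, an estimate in item 1 has error above $\delta/8$, or one in item 2 has error above $\sqrt\delta$, with probability $e^{-\Omega(\Lambda)}$.

The increment in item 3 has conditional mean $J(\theta_{t+1},\bar p)-J(\theta_t,\bar p)$. Its errors within a phase form a martingale, to which each trajectory contributes at most $2\|\Delta_t\|/B$ in absolute value. Stop this martingale at the first iterate at which (9) fails anywhere.

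All earlier steps are exact updates of $\delta$-models, so Lemma 5 applies to each realized sequence and gives $\sum_t\|\Delta_t\|^2\le4\eta$. The squares of the predictable increment bounds thus sum to at most $16\eta/B\le16\delta^2/\Lambda$. By Azuma's inequality, the stopped martingale exceeds $\delta/8$ in absolute value with probability $e^{-\Omega(\Lambda)}$.

The number of estimates is polynomial in $\kappa/\epsilon$, so (9) holds throughout with probability at least $0.9$. On that event, Lemma 5 shows that the random output is $\epsilon$-optimal with probability at least $0.9$. A phase costs

$$O(\delta^{-d}T_\eta B)=O(\Lambda\kappa^2\delta^{-d-2})$$

trajectories, as claimed. ∎

### A.3 Corollary 2

For the lower bound, apply Theorem 1(a) with $\epsilon=c$ and $\kappa=c/(17\zeta)$. By (7), every $\zeta$-stationary point of those instances is $\epsilon$-optimal.

For the upper bound, note that neither (8) nor the accuracy of the grid and sampling steps uses Assumption 3. Take $\delta=\zeta^2/100$ and make $\lceil1/\delta\rceil$ accurate steps, each costing $O(\min\{k/\delta,\delta^{-d}\})$ evaluations. Summing (8) shows that a uniformly random iterate has $\mathbb Er^2\le2\delta$. By Markov's inequality, it is $\zeta$-stationary with probability at least $0.98$. ∎
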